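# A Direct Proof of King's Central Limit Theorem for Lipschitz Mappings

Claude

*Autonomous unpublished manuscript*

## FOREWORD

King's central limit theorem concerns a multifunction into $\mathbb R^n$ that is single-valued and Lipschitzian at a point, and whose upper pseudo-derivative is almost surely single-valued under the limit law. We prove the theorem in full, directly from the definition of convergence in distribution. An explicit formula turns each test function on the range into a sequence of bounded Lipschitz test functions on the domain. The only theorems then needed are Bolzano–Weierstrass and bounded convergence. In particular, the proof uses neither the Portmanteau theorem nor an almost sure representation.

## CONTENTS

1. Introduction
2. Difference Quotients and Their Lipschitz Majorants
3. The Central Limit Theorem for Selections

## 1. Introduction

Let $\mathbf z_N$ be random variables in a normed space $Z$ with

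$$\sqrt N(\mathbf z_N-\bar z)\xrightarrow[D]{}\mathfrak z, \tag{1.1}$$

and let $F:Z\rightrightarrows\mathbb R^n$ be a multifunction with $F(\bar z)=\{\bar x\}$. How much theory does it take to find the limit law of $\sqrt N(\mathbf x_N-\bar x)$ for random points $\mathbf x_N\in F(\mathbf z_N)$? King [**7**; Thm. 4.6] identified this law as that of $F^+_{\bar z}(\mathfrak z)$, where $F^+_{\bar z}$ is the upper pseudo-derivative. His principal assumptions are that $F$ is Lipschitzian at $\bar z$ and that $F^+_{\bar z}(\mathfrak z)$ is almost surely a single point. We show that his theorem needs nothing from the theory of weak convergence except the definition.

An example shows the obstacle. On $Z=\mathbb R^2$, let $F(a,b)$ be $\{a\}$ for $b>0$, $\{-a\}$ for $b<0$, and $\{a,-a\}$ for $b=0$. The graph is a closed cone, so $F$ is its own upper pseudo-derivative at the origin, and the assumptions above hold whenever $\mathfrak z$ has a density. Given a bounded continuous $g$, one would like to test (1.1) against $g\circ F$. In general this composition is neither single-valued nor continuous. When the graph is not a cone, there is the further difficulty that the rescaled mapping changes with $N$.

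We deal with all three defects at once. We take the supremum of $g$ over all difference quotients with step at most $1/m$, charging a penalty of slope $m$ for moving the argument. The result is a legitimate test function $\varphi_m$, however irregular $F$ may be. Section 2 shows that, under the Lipschitz condition, $\varphi_m\to g\circ F^+_{\bar z}$ wherever $F^+_{\bar z}$ is single-valued. Section 3 takes expectations.

King's proof first characterizes the multifunctions that induce measures. It then extends Rubin's mapping theorem (Billingsley [**1**; Thm. 5.5]) to such multifunctions, and finally controls an exceptional set and the domains of the difference quotients. The theory was developed further by King [**8**] and Lachout [**9**]; for directionally differentiable functions see Shapiro [**12**]. The shortest arguments we know for theorems of this type are of three kinds.

- *Almost sure representation.* Skorokhod's theorem replaces (1.1) by almost sure convergence; a recent account is Cui [**2**; Thm. 15.2.1]. The deduction is brief, but it rests on the construction of a coupling.
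- *Closed or open sets.* This is the proof of the extended mapping theorem in van der Vaart [**13**; Thm. 18.11] and Kallenberg [**6**; Thm. 4.27]. It uses the Portmanteau theorem in both directions. Traced back to the definition, it has three limiting steps: from test functions to sets, along a monotone sequence of sets, and from sets back to test functions.
- *Semicontinuous envelopes.* Fatou's lemma for varying measures (Serfozo [**11**]) has a short proof by Feinberg, Kasyanov and Zadoianchuk [**4**; Thm. 1.1], which is the argument closest to ours. For bounded functions it has two limiting steps: the Portmanteau inequality for the semicontinuous envelope of each tail of the sequence, and monotone convergence of these envelopes.

The proof below needs no coupling and has one such limiting step, because the same index $m$ governs both the tail and the Lipschitz constant. It also gives the measurability of the limit, so the measures induced by multifunctions need not be studied.

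The ingredients are classical. The penalized supremum is a Pasch–Hausdorff envelope; see Rockafellar and Wets [**10**; Ch. 9]. Such envelopes are used to describe epi-limits by Hess [**5**] and by Feinberg, Kasyanov and Royset [**3**; §2]. The compactness argument of Proposition 2.1 is the one King uses for functions in [**7**; Prop. 4.7]. Our contribution is the short proof obtained by applying the envelope directly to the graphs of the difference quotients. No result from these sources is assumed.

We close with the conventions. The space $Z$ carries its Borel sets. Probability spaces are completed, as in [**7**; §2], and may depend on $N$. The notation $\mathbf h_N\xrightarrow[D]{}\mathbf h$ means that $E\varphi(\mathbf h_N)\to E\varphi(\mathbf h)$ for every bounded continuous real function $\varphi$. A multifunction $F$ is *measurable* if $F^{-1}(C)=\{z: F(z)\cap C\ne\emptyset\}$ is Borel for each closed $C\subset\mathbb R^n$, and $\operatorname{dom}F=F^{-1}(\mathbb R^n)$. We write $t_k\downarrow0$ for positive numbers tending to zero.

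## 2. Difference Quotients and Their Lipschitz Majorants

There is no probability in this section. Fix a multifunction $F:Z\rightrightarrows\mathbb R^n$ and points $\bar z\in Z$ and $\bar x\in F(\bar z)$. The *difference quotients* are the sets

$$\Delta_t(u)=t^{-1}[F(\bar z+tu)-\bar x],\qquad t>0,\ u\in Z.$$

The *upper pseudo-derivative* $F^+_{\bar z}$ has as its graph the upper limit of their graphs. That is, $y\in F^+_{\bar z}(h)$ when there are sequences

$$t_k\downarrow0,\qquad u_k\to h,\qquad v_k\to y,\qquad v_k\in\Delta_{t_k}(u_k). \tag{2.1}$$

When $F(\bar z)=\{\bar x\}$, the multifunction is *Lipschitzian at* $\bar z$ if, for some $\lambda\ge0$ and some neighborhood $U$ of $\bar z$,

$$|x-\bar x|\le\lambda\|z-\bar z\|\qquad\text{for all } z\in U,\ x\in F(z). \tag{2.2}$$

**Proposition 2.1.** *If (2.2) holds and $F^+_{\bar z}(h)=\{y\}$, then*

$$t_m\downarrow0,\quad u_m\to h,\quad v_m\in\Delta_{t_m}(u_m)\qquad\Longrightarrow\qquad v_m\to y. \tag{2.3}$$

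**Proof.** For large $m$ we have $\bar z+t_mu_m\in U$, and hence $|v_m|\le\lambda\|u_m\|$. Thus $\{v_m\}$ is bounded in $\mathbb R^n$. By (2.1) its only possible cluster point is $y$, so it converges to $y$. □

Now let $g:\mathbb R^n\to[-c,c]$ be continuous. Using the bounded metric $d(u,h)=\min\{1,\|u-h\|\}$, define for $m=1,2,\ldots$

$$\varphi_m(h)=\sup\{\,g(v)-m\,d(u,h)\ :\ 0<t\le 1/m,\ u\in Z,\ v\in\Delta_t(u)\,\}. \tag{2.4}$$

**Proposition 2.2.** *The functions $\varphi_m$ have the following properties:*

*(i) each $\varphi_m$ is bounded and Lipschitz on $Z$;*

*(ii) $g(v)\le\varphi_m(u)$ whenever $v\in\Delta_t(u)$ and $0<t\le1/m$;*

*(iii) if $y\in F^+_{\bar z}(h)$ and (2.3) holds, then $|\varphi_m(h)|\le c$ for all $m$, and $\varphi_m(h)\to g(y)$.*

**Proof.** Since $0\in\Delta_t(0)$, we have $-c-m\le\varphi_m\le c$. A finite-valued supremum of $m$-Lipschitz functions is $m$-Lipschitz, which proves (i). For (ii), put $h=u$ in (2.4).

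For (iii), pass to the limit in (ii) along the sequences (2.1), with $m$ fixed. By continuity, $g(y)\le\varphi_m(h)$, and so $|\varphi_m(h)|\le c$. Next choose $t_m\le1/m$, $u_m$ and $v_m\in\Delta_{t_m}(u_m)$ that come within $1/m$ of the supremum (2.4). Then

$$g(y)\le\varphi_m(h)\le g(v_m)-m\,d(u_m,h)+1/m.$$

This forces $d(u_m,h)\le(2c+1)/m$. Hence $u_m\to h$, and $v_m\to y$ by (2.3). As $\varphi_m(h)$ lies between $g(y)$ and $g(v_m)+1/m$, it tends to $g(y)$. □

## 3. The Central Limit Theorem for Selections

We can now prove the main result. Let $Z$ be a normed space and $F:Z\rightrightarrows\mathbb R^n$ a multifunction.

**Theorem 3.1.** *Let $\mathbf z_N$ and $\mathfrak z$ be random variables in $Z$ satisfying (1.1), and assume:*

*(i) $F(\bar z)=\{\bar x\}$ and $F$ is Lipschitzian at $\bar z$;*

*(ii) $F^+_{\bar z}(\mathfrak z)$ is a.s. single-valued.*

*Let $\mathbf x_N\in F(\mathbf z_N)$ and $\mathfrak x\in F^+_{\bar z}(\mathfrak z)$ a.s. Suppose either that each $\mathbf x_N$ is measurable, or that $F$ is measurable and each $F(\mathbf z_N)$ is a.s. single-valued. Then $\mathbf x_N$ and $\mathfrak x$ are random variables, and*

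$$\sqrt N(\mathbf x_N-\bar x)\xrightarrow[D]{}\mathfrak x.$$

**Proof.** The second alternative implies the first: for closed $C$, the set $\{\mathbf x_N\in C\}$ differs from the event $\{\mathbf z_N\in F^{-1}(C)\}$ by a null set.

Let $g:\mathbb R^n\to[-c,c]$ be continuous, and define $\varphi_m$ by (2.4). By Propositions 2.1 and 2.2(iii), almost surely

$$|\varphi_m(\mathfrak z)|\le c\ \text{ for all } m,\qquad \varphi_m(\mathfrak z)\to g(\mathfrak x). \tag{3.1}$$

In particular $g(\mathfrak x)$ is measurable. Taking for $g$ the arctangent of each coordinate shows that $\mathfrak x$ is measurable.

Put $\mathbf h_N=\sqrt N(\mathbf z_N-\bar z)$ and $\mathbf y_N=\sqrt N(\mathbf x_N-\bar x)$, so that $\mathbf y_N\in\Delta_{1/\sqrt N}(\mathbf h_N)$ a.s. For $N\ge m^2$, Proposition 2.2(ii) gives $g(\mathbf y_N)\le\varphi_m(\mathbf h_N)$ a.s. Since $\varphi_m$ is bounded and continuous, (1.1) yields

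$$\limsup_{N\to\infty}Eg(\mathbf y_N)\le\lim_{N\to\infty}E\varphi_m(\mathbf h_N)=E\varphi_m(\mathfrak z).$$

By (3.1) and bounded convergence, the right side tends to $Eg(\mathfrak x)$ as $m\to\infty$. Thus $\limsup_N Eg(\mathbf y_N)\le Eg(\mathfrak x)$. The same inequality for $-g$ gives $Eg(\mathbf y_N)\to Eg(\mathfrak x)$. □

Theorem 4.6 of [**7**] is contained in the second alternative. Its remaining hypotheses were not used. They are that $Z$ is separable and complete, that $F$ is closed-valued, that $\bar z=E\mathbf z_1$, and that $\bar z\in\operatorname{int}\operatorname{dom}F$.

**Remark 3.2.** The last of these hypotheses matters if King's statement is read as allowing $\mathbf x_N$ to be defined only on the event $A_N=\{\mathbf z_N\in\operatorname{dom}F\}$. That reading is also covered. Set $F(z)=\{\bar x\}$ off $\operatorname{dom}F$ and $\mathbf x_N=\bar x$ off $A_N$. The new multifunction is measurable and agrees with the old one near $\bar z$, so Theorem 3.1 applies with the same $F^+_{\bar z}$.

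Moreover, there is a $\delta>0$ such that $\|\mathbf h_N\|\ge\delta\sqrt N$ off $A_N$. Therefore $\limsup_N P(A_N^c)\le E\min\{1,\|\mathfrak z\|/r\}$ for every $r>0$, and letting $r\to\infty$ gives $P(A_N^c)\to0$. Restricting the expectations to $A_N$ thus leaves their limits unchanged.

We finish with the case of a function $f$. Its *Hadamard directional derivative* $f'(\bar z;h)$ is the limit of $t^{-1}[f(\bar z+tu)-f(\bar z)]$ as $t\downarrow0$ and $u\to h$, when this limit exists. The same proof gives [**7**; Cor. 4.8], with no Lipschitz assumption.

**Corollary 3.3.** *Let (1.1) hold, let $f:Z\to\mathbb R^n$ be Borel measurable, and assume that the Hadamard directional derivative $f'(\bar z;\mathfrak z)$ exists a.s. Then*

$$\sqrt N[f(\mathbf z_N)-f(\bar z)]\xrightarrow[D]{}f'(\bar z;\mathfrak z).$$

**Proof.** Take $F(z)=\{f(z)\}$, $\mathbf x_N=f(\mathbf z_N)$ and $\mathfrak x=f'(\bar z;\mathfrak z)$. Whenever $y=f'(\bar z;h)$ exists, both $y\in F^+_{\bar z}(h)$ and (2.3) hold by definition. Proposition 2.2(iii) therefore gives (3.1), and the rest of the proof of Theorem 3.1 applies unchanged. □
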